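# Quasi Stochastic Approximation for Discontinuous Vector Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*— Known rates of convergence for quasi-stochastic approximation (QSA) rest on Lipschitz continuity of the vector field. This paper obtains a rate for discontinuous fields, in continuous or discrete time. The field may combine a term that is Lipschitz only on time average with negative subgradients of functions that are finite maxima of smooth convex functions. Suppose that the mean of the first term is strongly dissipative along the critical directions at the root, and that the gain $a(t)$ does not decay too quickly. Then every trajectory that converges to the root has error $O(a(t)D(t))$, where $D$ bounds the discrepancy of the driving signal. For bounded discrepancy and a large enough gain $g/(1+t)$, this is the rate $1/t$. Conditions for convergence are given, and two examples show that the structural assumptions cannot be dropped.**

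**The results are applied to quantile estimation and to the projected incremental subgradient method.**

## I. Introduction

Stochastic approximation [16] finds a root of a function $\bar f(\theta)=\mathsf E[f(\theta,\zeta)]$ from samples of $f$. Quasi-stochastic approximation replaces the random samples by a deterministic signal $\boldsymbol\xi$, giving the differential equation

$$\tfrac{d}{dt}\vartheta(t)=a(t)f(\vartheta(t),\xi(t)).\tag{1}$$

Shirodkar and Meyn [18] studied (1) when $f$ is Lipschitz in $\theta$ and the integrals of $f(\theta,\xi(t))-\bar f(\theta)$ are bounded in time. They proved convergence to the root $\vartheta^*$ under stability conditions on the mean flow. Their main result on rates, Theorem 3.1 of [18], gives $\|\vartheta(t)-\vartheta^*\|=O(1/t)$ when $f(\theta,\xi)=A\theta+\xi$, $a(t)=1/(1+t)$, and the eigenvalues of $A$ have real part below $-1$.

The linear theory was continued in [1]. Chen, Devraj, Bernstein and Meyn [3] extended the bound $O(a(t))$ to smooth nonlinear fields. For smooth fields driven by sinusoids, Lauand and Meyn showed that averaging gives rates arbitrarily close to $t^{-2}$ [10], and they developed a theory for constant gain [11]. Each of these rate results assumes that $f$ is Lipschitz and that $\bar f$ is differentiable at the root.

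These assumptions exclude many standard uses of the algorithm. In quantile estimation $f$ contains an indicator function. With an active constraint, an $\ell_1$ penalty, or a finite sum of hinge losses, the mean field itself can jump at the root. There is also reason to doubt that the fast rate survives. The trajectory of (1) oscillates with amplitude of order $a(t)$, and an irregular field can rectify this oscillation into a much larger bias.

In this paper we show that the rate does survive for a broad class of fields. The model is

$$\tfrac{d}{dt}\vartheta(t)\in a(t)\Big[f(\vartheta(t),\xi(t))-\sum_{i=1}^m w_i(\xi(t))\,\partial\varphi_i(\vartheta(t))\Big],\tag{2}$$

which reduces to (1) when $m=0$. The field $f$ may be discontinuous, provided that its oscillation over a ball of radius $\rho$ is $O(\rho)$ on time average. The weights $w_i$ are non-negative, and each potential $\varphi_i$ is a maximum of finitely many convex functions with Lipschitz gradients.

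Let $D(t)$ bound the accumulated error in the time averages of $f$ and $w_i$ up to time $t$. Under a local dissipativity condition on $\bar f$ and a matching condition on the gain, every solution converging to $\vartheta^*$ satisfies

$$\limsup_{t\to\infty}\frac{\|\vartheta(t)-\vartheta^*\|}{a(t)D(t)}\le\bar\sigma<\infty .\tag{3}$$

This contains Theorem 3.1 of [18] and the $O(a(t))$ bound of [3]. The advance lies in the class of problems: we do not improve the exponent of [10] for smooth fields.

Convergence with low-discrepancy inputs was studied in [8], [9]. For finite sums of nonsmooth convex functions with quadratic growth, the incremental subgradient method has the error bound $O(n^{-1/2})$ of Nedić and Bertsekas [14]. The order $1/n$ is known for smooth strongly convex sums [7], and a nonsmooth regularizer can be added if its proximal map is applied only once per pass [12]. Bounds in terms of accumulated gradient errors appear in [13], again for smooth functions. For random noise, the asymptotic theory of [4] treats nonsmooth problems that have an active manifold. Our result gives the order $1/n$ for piecewise smooth sums, with projection at every step, and it requires neither strict complementarity nor an active manifold.

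Two ingredients have clear precedents. Averaged continuity conditions were used for discontinuous algorithms with random noise in [2], [6]. Norms whose unit balls are flattened near a family of hyperplanes go back to the work of Dupuis and Ishii on the Skorokhod problem [5]; see also [17] on additive perturbations of piecewise linear gradient flows. We construct such a norm arbitrarily close to the Euclidean one. This lets it be combined with dissipativity of $\bar f$, with curved discontinuities, and with weights that depend on the signal.

Section II introduces the model and establishes convergence. Section III contains the main theorem and two counterexamples. Applications are given in Section IV and conclusions in Section V. Several proofs are placed in the Appendix.

## II. Convergence of QSA

The functions $f$, $\boldsymbol\xi$ and $w_i$ are measurable, $w_i$ takes values in $[0,1]$, and $f(\theta,\xi(\cdot))$ is locally integrable for each $\theta\in\mathbb R^d$. The closed ball with center $z$ and radius $\rho$ is denoted $B(z,\rho)$. We work under the following assumptions.

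**(A1)** There are a non-decreasing function $D\ge1$, a function $\bar f$, and constants $\bar w_i\in[0,1]$ such that, for all $\theta$ and $T$,
$$\Big\|\int_0^T[f(\theta,\xi(t))-\bar f(\theta)]\,dt\Big\|\le D(T)(1+\|\theta\|),\qquad \Big|\int_0^T[w_i(\xi(t))-\bar w_i]\,dt\Big|\le D(T).$$

**(A2)** The function $\bar f$ is Lipschitz with constant $\ell>0$. For each ball $B(z,\rho)$ there is a locally integrable function $G_{z,\rho}$ such that
$$\sup_{\theta\in B(z,\rho)}\|f(\theta,\xi(t))-f(z,\xi(t))\|\le G_{z,\rho}(t),$$
$$\int_{T_0}^TG_{z,\rho}(t)\,dt\le\ell\rho\,(T-T_0)+\ell D(T)(1+\|z\|+\rho),\qquad 0\le T_0\le T.$$

**(A3)** Each $\varphi_i$ is the maximum of finitely many convex functions, called its *pieces*, whose gradients are Lipschitz with constant $L>0$. The point $\vartheta^*$ is a root: $\bar f(\vartheta^*)\in\sum_i\bar w_i\,\partial\varphi_i(\vartheta^*)$.

**(A4)** The gain is positive and non-increasing, with infinite integral. If $\tau$ denotes the inverse of $t\mapsto\int_0^ta(r)\,dr$, then
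$$\delta(u):=a(\tau(u-1))\,D(\tau(u))\to0\qquad\text{as }u\to\infty .$$

When $D$ is constant and $m=0$, (A1) is the averaging assumption of [18], and (A4) is the gain assumption made there. For $a(t)=g/(1+t)$, (A4) says that $D(t)=o(t)$. Assumption (A2) replaces Lipschitz continuity of $f$. It often follows from (A1) and Lipschitz continuity of the mean alone:

*Proposition 2.1:* Suppose that $f$ is a finite sum of fields, each satisfying the first bound in (A1) with a Lipschitz mean. Then (A2) holds, for some $\ell$, if each term is of one of the following types:

(i) It is Lipschitz in $\theta$, uniformly in $\xi$.

(ii) Each of its components is monotone in each coordinate of $\theta$, in a direction that does not depend on $(\theta,\xi)$.

(iii) Up to a fixed sign, it is a subgradient in $\theta$ of a function $\Gamma(\theta,\xi)$ that is convex in $\theta$.

*Proof:* See Appendix A. ■

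We use a broad notion of solution. Fix a constant $c>0$, and denote
$$B_t=B\big(\vartheta(t),\,c\,a(t)D(t)(1+\|\vartheta(t)\|)\big).$$
A locally absolutely continuous function $\boldsymbol\vartheta$ on $[0,\infty)$ is called a *solution* if, for almost every sufficiently large $t$,

$$\tfrac d{dt}\vartheta(t)=a(t)\Big[F(t)-\sum_iw_i(\xi(t))v_i(t)\Big],\tag{4}$$

where $F(t)$ lies in the closed convex hull of $f(B_t,\xi(t))$ and $v_i(t)$ lies in that of $\partial\varphi_i(B_t)$.

This includes Carathéodory and Filippov solutions of (2). It also includes the linear interpolation of the recursion

$$\vartheta_{n+1}=\vartheta_n+a_n\Big[f(\vartheta_n,\xi_n)-\sum_iw_i(\xi_n)v_{i,n}\Big],\qquad v_{i,n}\in\partial\varphi_i(\vartheta_n).\tag{5}$$

To see this, set $a(t)=a_n$, $\xi(t)=\xi_n$ and $D(t)=D(n+1)$ on $(n,n+1)$. By (A1)–(A3), the step in (5) has norm at most $Ca_nD(n+1)(1+\|\vartheta_n\|)$. Since $a(t)D(t)\to0$, it follows that $\vartheta_n\in B_t$ on this interval for all large $n$, with $c=2C$.

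Convergence holds under either of two stability conditions. The first is the one imposed in [18].

**(S1)** We have $m=0$, and $\vartheta^*$ is globally asymptotically stable for the flow $\Phi$ of $\bar f$. There are a Lipschitz function $V\ge0$ and a constant $c_0$ such that $V(\Phi_h(z))\le V(z)-h\|z\|$ for $0\le h\le1$ and $\|z\|>c_0$.

**(S2)** For every $\theta\ne\vartheta^*$,
$$W(\theta):=\langle\bar f(\theta),\theta-\vartheta^*\rangle-\sum_i\bar w_i[\varphi_i(\theta)-\varphi_i(\vartheta^*)]<0 .$$
In addition, either the solution under consideration is bounded, or $\limsup_{\|\theta\|\to\infty}W(\theta)/\|\theta\|^2<0$.

*Theorem 2.2:* Under (A1)–(A4) and either (S1) or (S2), the solution converges to $\vartheta^*$.

The proof follows three lemmas, which are used again in Section III. In the general arguments of Sections II and III we translate so that $\vartheta^*=0$; this only multiplies $D$ by a constant. As in [18], we study the time-scaled process $\theta(u):=\vartheta(\tau(u))$.

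### A. Averaging along a fixed direction

*Lemma 2.3:* Let $u$ be large, $[s,s']\subset[u-1,u]$, and $p\in\mathbb R^d$. Suppose that for all $r\in[s,s']$ we have $B_{\tau(r)}\subset B(z,\rho)$, and $\langle p,v\rangle\ge k_i$ for every $v\in\partial\varphi_i(B_{\tau(r)})$. Then

$$\begin{aligned}\langle p,\theta(s')-\theta(s)\rangle\le{}&(s'-s)\Big[\langle p,\bar f(z)\rangle+\ell\rho\|p\|-\sum_i\bar w_ik_i\Big]\\&+\delta(u)\Big[(2+\ell)\|p\|(1+\|z\|+\rho)+2\sum_i|k_i|\Big].\end{aligned}\tag{6}$$

*Proof:* By (4), for almost every $t\in[\tau(s),\tau(s')]$,
$$\tfrac d{dt}\langle p,\vartheta(t)\rangle\le a(t)\Big[\langle p,f(z,\xi(t))\rangle+\|p\|G_{z,\rho}(t)-\sum_iw_i(\xi(t))k_i\Big].$$
Write the bracket as the first bracket in (6) plus a remainder $e(t)$. Since $\boldsymbol a$ is non-increasing, the second mean value theorem gives
$$\int_{\tau(s)}^{\tau(s')}a(t)e(t)\,dt=a(\tau(s))\int_{\tau(s)}^{T}e(t)\,dt$$
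for some $T\in[\tau(s),\tau(s')]$. By (A1) and (A2), the last integral is at most $D(\tau(u))$ times the second bracket in (6). ■

When $m=0$ we can maximize over unit vectors $p$ to obtain

$$\|\theta(s')-\theta(s)-(s'-s)\bar f(z)\|\le\ell\rho(s'-s)+(2+\ell)\delta(u)(1+\|z\|+\rho).\tag{7}$$

### B. A norm adapted to the discontinuities

We next construct a norm whose supporting directions $p$ have the following property. For each hyperplane in a given finite family, either $p$ lies in the hyperplane, or the part of the unit sphere that $p$ supports lies strictly on the same side as $p$.

*Lemma 2.4:* Let $\mathcal N\subset\mathbb R^d$ be finite, and $0<\varepsilon\le\frac12$. There are a compact symmetric set $P\subset\{p:1\le\|p\|\le1+\varepsilon\}$ and $\eta\in(0,\varepsilon)$ with the following properties. The norm $N(x):=\max_{p\in P}\langle p,x\rangle$ satisfies $\|x\|\le N(x)\le(1+\varepsilon)\|x\|$. For each $p\in P$, every point $x$ of the cap
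$$K_p:=\{x:N(x)\le1+\eta,\ \langle p,x\rangle\ge1-\eta\}$$
satisfies

(i) $\|x-p\|\le\varepsilon$;

(ii) $\langle\nu,x\rangle\ge\eta$ for every $\nu\in\mathcal N$ such that $\langle\nu,p\rangle>0$.

*Proof:* See Appendix B. ■

The following lemma turns a drift inequality on each cap into a bound on the trajectory.

*Lemma 2.5:* Take $\varepsilon$, $P$ and $N$ as in Lemma 2.4. Let $0<\lambda<\lambda'$, $C_0<\infty$, and $I\subset(0,\infty)$. Suppose that for each $R\in I$ and $p\in P$ there are numbers $k_i$, with $|k_i|\le C_0(1+R)$, such that

$$\langle p,v\rangle\ge k_i\qquad\text{for all }v\in\partial\varphi_i(x),\ x\in RK_p,\tag{8}$$

$$\langle p,\bar f(Rp)\rangle+2\ell\varepsilon R-\sum_i\bar w_ik_i\le-\lambda'R.\tag{9}$$

Then there is a constant $M$, independent of the solution, with the following property. For all sufficiently large $u_0$ and all $u\ge u_0$, there is $u'\in[u_0,u]$ such that, with $R=N(\theta(u'))$,

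$$N(\theta(u))\le e^{-\lambda(u-u')}R,\tag{10}$$

and at least one of the following holds:

(a) $u'\le u_0+1$;  (b) $R\notin I$;  (c) $R\le M\delta(u')(1+R)$.

*Proof:* Choose $h\in(0,1]$ so small that
$$e^{\lambda h}\le1+\eta/2\qquad\text{and}\qquad\chi:=\lambda'h-(e^{\lambda h}-1)>0 .$$
Let $u'$ maximize $e^{\lambda r}N(\theta(r))$ over $r\in[u_0,u]$. This gives (10). Suppose that (a), (b) and (c) all fail. Maximality of $u'$ gives

$$N(\theta(r))\le e^{\lambda h}R\le(1+\eta/2)R,\qquad r\in[u'-h,u'].\tag{11}$$

Choose $p\in P$ with $\langle p,\theta(u')\rangle=R$. Let $s$ be the smallest point of $[u'-h,u']$ such that $\langle p,\theta(r)\rangle\ge(1-\eta/2)R$ throughout $[s,u']$.

For $r\in[s,u']$, the radius of $B_{\tau(r)}$ is at most $c\,\delta(u')(1+2R)\le2cR/M$, because (c) fails. This is at most $\eta R/4$ if $M\ge8c/\eta$. Since $N\le2\|\cdot\|$ and $\|p\|\le2$, we conclude that
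$$B_{\tau(r)}\subset RK_p\subset B(Rp,\varepsilon R).$$
Apply Lemma 2.3 with $z=Rp$ and $\rho=\varepsilon R$. By (8), (9) and the failure of (c),
$$R-\langle p,\theta(s)\rangle\le-\lambda'R(u'-s)+C_1R/M,$$
where $C_1$ depends only on $\ell$, $m$ and $C_0$.

If $s>u'-h$, the left side equals $\eta R/2$, so that $\eta/2\le C_1/M$. If $s=u'-h$, the left side is at least $(1-e^{\lambda h})R$ by (11), so that $\chi\le C_1/M$. Both conclusions are false when $M$ is large enough. ■

### C. Stability and convergence

*Proof of Theorem 2.2 under (S1):* Choose $L_0\ge1$ with $\|\bar f(z)\|\le L_0(1+\|z\|)$. Fix $0<h\le\min\{1,1/(8\ell)\}$, and set $z=\theta(s)$ and $\rho=4L_0h(1+\|z\|)$.

For $s$ larger than a threshold depending on $h$, the process stays in $B(z,\rho/2)$ during $[s,s+h]$. Indeed, up to the first time it reaches the boundary of this ball we have $B_{\tau(r)}\subset B(z,\rho)$. Then (7) bounds its displacement by $\rho/4+\rho/8+C\delta(s+h)(1+\|z\|)$, which is less than $\rho/2$.

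We can therefore apply (7) on all of $[s,s+h]$. Since $\Phi_h(z)=z+h\bar f(z)+O(h^2(1+\|z\|))$, this gives, for all large $s$,

$$\|\theta(s+h)-\Phi_h(\theta(s))\|\le Ch^2(1+\|\theta(s)\|),\tag{12}$$

with $C$ independent of $h$.

Take $h$ small. By (12) and (S1), $V(\theta(s+h))\le V(\theta(s))$ whenever $\|\theta(s)\|>\max\{c_0,1\}$. Otherwise $\theta(s+h)$ lies in a fixed bounded set. Hence $V$ is bounded along a grid of spacing $h$. The inequality in (S1) with $h=1$ shows that $V(z)\ge\|z\|$ for $\|z\|>c_0$. It follows that $\boldsymbol\theta$ is bounded, say by $b$.

Now fix $H>0$ and iterate (12) with $h=H/k$, for a large integer $k$. This gives
$$\limsup_{s\to\infty}\|\theta(s+H)-\Phi_H(\theta(s))\|\le C(1+b)He^{\ell H}h .$$
Letting $k\to\infty$, we obtain $\limsup_u\|\theta(u)\|\le\sup_{\|z\|\le b}\|\Phi_H(z)\|$. The right side vanishes as $H\to\infty$, by global asymptotic stability. ■

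*Proof of Theorem 2.2 under (S2):* Fix $r>0$. If the solution is assumed bounded, take $I=[r,\bar R]$ with $\bar R>r+\sup_u2\|\theta(u)\|$. Otherwise take $I=[r,\infty)$. By (S2) and continuity of $W$, there is $\mu_r>0$ such that $W(x)\le-\mu_r\|x\|^2$ whenever $R\le\|x\|\le2R$ for some $R\in I$.

Apply Lemma 2.4 with $\mathcal N$ empty. On $B(0,2R)$ the subgradients of $\varphi_i$ are bounded by $L_R=C(1+R)$. If $x=Ry$ with $y\in K_p$, and $v\in\partial\varphi_i(x)$, then convexity and Lemma 2.4(i) give
$$\langle p,v\rangle\ge\frac{\varphi_i(x)-\varphi_i(0)}R-\varepsilon L_R\ge\frac{\varphi_i(Rp)-\varphi_i(0)}R-2\varepsilon L_R=:k_i .$$
This is (8). The left side of (9) is at most
$$W(Rp)/R+2\ell\varepsilon R+2m\varepsilon L_R\le-\mu_rR/2,\qquad R\in I,$$
provided $\varepsilon$ is small enough.

Lemma 2.5 therefore applies with $\lambda'=\mu_r/2$ and $\lambda=\mu_r/4$. For large $u_0$, each of (b) and (c) implies $R<r$. In case (a), the right side of (10) vanishes as $u\to\infty$. Thus $\limsup_uN(\theta(u))\le r$, and $r$ was arbitrary. ■

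## III. Rates of convergence

The rate is governed by the directions in which the mean field has no restoring force of order one. Write $\varphi_i'(\vartheta^*;p)$ for the directional derivative, and define
$$\psi(p):=\sum_i\bar w_i\varphi_i'(\vartheta^*;p)-\langle\bar f(\vartheta^*),p\rangle,\qquad\mathcal C:=\{p:\psi(p)=0\}.$$
The function $\psi$ is continuous, and it is non-negative by (A3). We call $\mathcal C$ the *critical cone*. It equals $\mathbb R^d$ when $m=0$. Two further assumptions are needed.

**(A5)** There is $\mu>0$ such that, for all sufficiently small $p\in\mathcal C$,
$$\langle\bar f(\vartheta^*+p)-\bar f(\vartheta^*),p\rangle\le-\mu\|p\|^2 .$$

**(A6)** There are $\lambda_0\in(0,\mu)$ and $C_a<\infty$ such that
$$a(s)\le C_a\,a(t)\exp\Big(\lambda_0\int_s^ta(r)\,dr\Big),\qquad s\le t.$$

Assumption (A6) holds for $a(t)=g/(1+t)$, and for $a_n=g/(n+1)$, when $g\mu>1$. It holds for every $\mu>0$ when $a(t)=g/(1+t)^\alpha$ with $0<\alpha<1$.

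*Theorem 3.1:* Suppose that (A1)–(A6) hold. There is a constant $\bar\sigma<\infty$ such that every solution converging to $\vartheta^*$ satisfies (3). In particular, suppose that $a(t)=g/(1+t)$ with $g\mu>1$, and that (S1) or (S2) holds. Then
$$\|\vartheta(t)-\vartheta^*\|=O(D(t)/t).$$
The same bound holds for the recursion (5) with $a_n=g/(n+1)$.

The proof appears after the discussion below.

When $m=0$, (A1) and (A2) are unaffected, up to constants, by a change of inner product. Suppose that $\bar f$ has a Hurwitz Jacobian at $\vartheta^*$. Lyapunov's equation then supplies an inner product in which (A5) holds, for any $\mu$ smaller than the distance from the spectrum to the imaginary axis. If $\bar f$ is linear, (S2) holds in the same inner product. This recovers Theorem 3.1 of [18], with the same eigenvalue condition.

For constant $D$ the order $a(t)$ cannot be improved: the solution of $\frac d{dt}\vartheta=a(t)(-\vartheta+\cos t)$, with $a(t)=g/(1+t)$, moves by an amount of order $a(t)$ in every period. The next result shows that (A2) cannot be replaced by Hölder continuity of any order below one. It also shows that (A3) cannot be extended to all convex potentials.

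*Proposition 3.2:* Let $a(t)=g/(1+t)$ with $g>0$. In each of the following models, (A1) holds with constant $D$, (A5) holds with $\mu=1$, and every exact solution of (2) converges to $\vartheta^*=0$.

(i) Let $d=1$, $m=0$, and
$$f(\theta,\xi(t))=-\theta+\cos t+H(\theta)\sin t .$$
Here $H(\theta)=\theta\log(1/|\theta|)$ on $[-1/e,1/e]$, and $H$ is continuous and constant on either side of this interval. Then $\limsup_t t\,|\vartheta(t)|=\infty$.

(ii) Let $d=2$, $m=1$, $w_1\equiv1$, $\varphi_1(\theta)=\|\theta\|$, and
$$f(\theta,\xi(t))=-\theta+(1,\,3\cos t).$$
Then $\limsup_t t^{2/3}\|\vartheta(t)\|>0$.

*Proof:* See Appendix C. ■

*Proof of Theorem 3.1:* Choose $\lambda_0<\lambda<\lambda'<\mu$, and then $\varepsilon\in(0,\frac12]$ such that

$$\mu(1-\varepsilon)^2-(6\ell+2mL)\varepsilon\ge\lambda'.\tag{13}$$

Call a piece $\gamma$ of $\varphi_i$ *active* at $x$ if $\gamma(x)=\varphi_i(x)$. Recall that $\partial\varphi_i(x)$ is the convex hull of the gradients of the pieces active at $x$.

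Let $\mathcal N$ consist of all differences $\nabla\tilde\gamma(0)-\nabla\gamma(0)$, where $\gamma$ and $\tilde\gamma$ are pieces of the same potential, both active at $0$. Apply Lemma 2.4. We verify the hypotheses of Lemma 2.5 on $I=(0,r_0]$, for a sufficiently small $r_0\le1$, with
$$k_i=\varphi_i'(0;p)-2L\varepsilon R .$$

*Verification of (8).* Let $x=Ry$ with $y\in K_p$, so that $\|x\|\le2R$. Let $\gamma$ be a piece of $\varphi_i$ that is active at $x$. If $r_0$ is small, then $\gamma$ is also active at $0$. Choose a piece $\tilde\gamma$, active at $0$, with $\langle p,\nabla\tilde\gamma(0)\rangle=\varphi_i'(0;p)$. Set $\nu=\nabla\tilde\gamma(0)-\nabla\gamma(0)$, so that $\langle\nu,p\rangle\ge0$.

If $\langle\nu,p\rangle>0$, then Lemma 2.4(ii) gives
$$\tilde\gamma(x)-\gamma(x)\ge\langle\nu,x\rangle-\tfrac12L\|x\|^2\ge\eta R-2LR^2 .$$
This is positive when $r_0<\eta/(2L)$, contradicting the fact that $\gamma$ is active at $x$. Hence
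$$\langle p,\nabla\gamma(0)\rangle=\varphi_i'(0;p).$$
In other words, the jumps between the pieces that can be active on this cap are, at leading order, orthogonal to $p$.

Convexity of $\gamma$ gives $\langle y,\nabla\gamma(x)-\nabla\gamma(0)\rangle\ge0$. By Lemma 2.4(i),
$$\langle p,\nabla\gamma(x)-\nabla\gamma(0)\rangle\ge\langle p-y,\nabla\gamma(x)-\nabla\gamma(0)\rangle\ge-2L\varepsilon R .$$
Thus $\langle p,\nabla\gamma(x)\rangle\ge k_i$ for every piece active at $x$, which proves (8).

*Verification of (9).* The left side of (9) is at most

$$\langle p,\bar f(Rp)-\bar f(0)\rangle-\psi(p)+(2\ell+2mL)\varepsilon R.\tag{14}$$

Suppose first that $\|p-q\|<\varepsilon$ for some $q\in\mathcal C$. Then $1-\varepsilon\le\|q\|\le2$. For small $r_0$, (A5) and Lipschitz continuity of $\bar f$ give
$$\langle p,\bar f(Rp)-\bar f(0)\rangle\le\langle q,\bar f(Rq)-\bar f(0)\rangle+4\ell\varepsilon R\le-\mu(1-\varepsilon)^2R+4\ell\varepsilon R .$$
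Since $\psi\ge0$, (9) follows from (13).

The remaining points $p\in P$ form a compact set disjoint from $\mathcal C$. On this set $\psi$ is bounded below by a positive constant, while the other terms in (14) are $O(R)$. So (9) holds there also, after reducing $r_0$.

*Conclusion.* Since the solution converges, we can choose $u_0$ so that $N(\theta(u))\le r_0$ for $u\ge u_0$. Let $u\ge u_0$ and $t=\tau(u)$, and consider the three cases of Lemma 2.5.

In case (a), (10) gives $N(\theta(u))\le r_0e^{-\lambda(u-u_0-1)}$. This is $o(a(t))$, because (A6) implies $a(t)\ge a(0)e^{-\lambda_0u}/C_a$.

In case (b) we have $R=0$, and so $\theta(u)=0$.

In case (c) we have $R\le2M\delta(u')$. By (A6) and monotonicity of $D$,
$$\delta(u')\le C_ae^{\lambda_0(u-u'+1)}a(t)D(t).$$
Combining this with (10) gives $N(\theta(u))\le2MC_ae^{\lambda_0}a(t)D(t)$.

This proves (3). The remaining assertions follow from Theorem 2.2. ■

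## IV. Applications

### A. Estimating a quantile

Let $\Psi$ be the distribution function of a bounded random variable. Suppose that $\Psi$ is Lipschitz, that $\Psi(\vartheta^*)=q\in(0,1)$, and that $\Psi'(\vartheta^*)$ exists and is positive. With samples $\Psi^{-1}(\xi_n)$, $\xi_n\in(0,1)$, the Robbins–Monro recursion is
$$\vartheta_{n+1}=\vartheta_n+\frac g{n+1}\big(q-\mathbf 1\{\xi_n\le\Psi(\vartheta_n)\}\big).$$

Take $\{\xi_n\}$ to be the van der Corput sequence. The number of its first $n$ points in an interval differs from $n$ times the length of the interval by $O(\log n)$, uniformly over intervals [15]. Hence (A1) holds with $\bar f=q-\Psi$ and $D(n)=O(\log n)$.

Proposition 2.1(ii) gives (A2). The iterates are bounded, since the update points inward outside the support, and so (S2) holds. Theorem 3.1 now shows that
$$|\vartheta_n-\vartheta^*|=O\Big(\frac{\log n}n\Big)\qquad\text{whenever }g\Psi'(\vartheta^*)>1 .$$
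In continuous time, the triangular wave used in [18] is periodic. It gives constant $D$, and hence the rate $1/t$.

Proposition 2.1(iii) plays the same role for convex losses in any dimension, such as those of quantile regression. If the mean gradient is Lipschitz, the discrepancy needs to be checked only at fixed values of $\theta$.

### B. Constrained nonsmooth finite sums

Consider the minimization of
$$J(\theta)=\Gamma(\theta)+\frac1m\sum_{i=1}^m\varphi_i(\theta),\qquad\Gamma=\frac1m\sum_{i=1}^m\Gamma_i,$$
over a compact set $X=\{\theta:b_j(\theta)\le0,\ 1\le j\le k\}$. The functions $\Gamma_i$ and $b_j$ are convex with Lipschitz gradients, and the $\varphi_i$ are finite maxima as in (A3). We assume that some $\theta^\circ$ satisfies $b_j(\theta^\circ)<0$ for all $j$. Support vector machines and the lasso have objectives of this form.

Let each successive block of $m$ indices $i_n$ be an arbitrary permutation of $\{1,\dots,m\}$. Starting in $X$, run the projected recursion
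$$\vartheta_{n+1}=\Pi_X\Big(\vartheta_n-\frac g{n+1}\big[\nabla\Gamma_{i_n}(\vartheta_n)+v_n\big]\Big),\qquad v_n\in\partial\varphi_{i_n}(\vartheta_n).$$

*Corollary 4.1:* Suppose that $\vartheta^*$ is the unique minimizer. Suppose also that
$$\langle\nabla\Gamma(\vartheta^*+p)-\nabla\Gamma(\vartheta^*),p\rangle\ge\mu\|p\|^2$$
for all small $p$ in the tangent cone of $X$ at $\vartheta^*$ that satisfy $J'(\vartheta^*;p)=0$. Both conditions hold if $\Gamma$ is $\mu$-strongly convex. If $g\mu>1$, then $\|\vartheta_n-\vartheta^*\|=O(1/n)$.

*Proof:* Set $\xi_n=i_n$, $f(\theta,i)=-\nabla\Gamma_i(\theta)$, and $w_l(i)=\mathbf 1\{l=i\}$. Then (A1) holds with constant $D$, and (A2) holds by Proposition 2.1(i).

Let $\Lambda_0>0$ bound $\|\nabla\Gamma_i(\theta)+v\|$ over all $i$, $\theta\in X$ and $v\in\partial\varphi_i(\theta)$. The projection subtracts $a_n\omega_n$ from the update, where $\omega_n$ is normal to $X$ at $\vartheta_{n+1}$ and $\|\omega_n\|\le\Lambda_0$. Moreover, $\|\vartheta_{n+1}-\vartheta_n\|\le a_n\Lambda_0$.

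Any normal vector at $\theta\in X$ has the form $\omega=\sum_j\alpha_j\nabla b_j(\theta)$, summed over the active constraints, with $\alpha_j\ge0$. By convexity,
$$\langle\omega,\theta-\theta^\circ\rangle\ge\min_j|b_j(\theta^\circ)|\sum_j\alpha_j .$$
So there is $\Lambda>0$ such that $\|\omega\|\le\Lambda_0$ implies $\omega\in\Lambda\,\partial b(\theta)$, where $b=\max\{0,b_1,\dots,b_k\}$.

Introduce the additional potential $\varphi_{m+1}=2\Lambda b$ with weight one. Since $0\in\partial b(\theta)$ on $X$, we have $\omega_n\in\partial\varphi_{m+1}(\vartheta_{n+1})$. The interpolated recursion is therefore a bounded solution in the sense of (4), with $c=\Lambda_0$.

The normal vector in the optimality condition at $\vartheta^*$ also has norm at most $\Lambda_0$. Thus $\vartheta^*$ minimizes $J+\Lambda b$ on $\mathbb R^d$, and it is the unique minimizer of $J+2\Lambda b$. This gives (A3). It also gives (S2), since convexity of $\Gamma$ implies
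$$W(\theta)\le(J+2\Lambda b)(\vartheta^*)-(J+2\Lambda b)(\theta).$$

Finally, $\psi(p)=(J+2\Lambda b)'(\vartheta^*;p)\ge\Lambda b'(\vartheta^*;p)\ge0$. Every $p\in\mathcal C$ therefore satisfies $b'(\vartheta^*;p)=0$, so that it is tangent to $X$, and also $J'(\vartheta^*;p)=0$. Hence (A5) holds, and Theorem 3.1 applies. ■

## V. Conclusions

Under the local stability and gain conditions (A5)–(A6), the error bound of [18] extends to fields that are Lipschitz only on average, and to mean fields with jumps generated by finitely many smooth convex pieces. Several questions are left open:

(i) The constant $\bar\sigma$ depends on the angles between the discontinuities, and we have not tried to optimize it.

(ii) Assumption (A5) counts only the dissipation of $\bar f$. We have not determined when the curvature of the pieces, or of the constraints, can replace it.

(iii) Proposition 3.2(ii) shows that other convex potentials can give slower rates. Their classification is not addressed here.

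## Appendix

### A. Proof of Proposition 2.1

It is enough to treat a single term, which we denote $f$. We suppress the argument $\xi(t)$ and write $f_i$ for the components. In case (i), take $G_{z,\rho}$ to be a constant multiple of $\rho$.

In case (ii), let $s^i\in\{-1,1\}^d$ record the directions in which $f_i$ is non-decreasing. On $B(z,\rho)$ the values of $f_i$ lie between $f_i(z-\rho s^i)$ and $f_i(z+\rho s^i)$. We can take
$$G_{z,\rho}=\sum_i\big[f_i(z+\rho s^i)-f_i(z-\rho s^i)\big].$$

In case (iii), assume without loss of generality that $f\in\partial\Gamma$. The function
$$Q(x)=\Gamma(z+x)-\Gamma(z)-\langle f(z),x\rangle$$
is convex and non-negative, and $f(z+x)-f(z)$ is a subgradient of $Q$ at $x$. Let $r=2\sqrt d\,\rho$, so that the convex hull of the points $\pm re_i$ contains $B(0,2\rho)$. For $\|x\|\le\rho$,
$$\rho\,\|f(z+x)-f(z)\|\le\max_{B(0,2\rho)}Q\le\sum_{i,\pm}Q(\pm re_i)\le r\sum_i\big[f_i(z+re_i)-f_i(z-re_i)\big].$$
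The last step uses $Q(y)\le\langle f(z+y)-f(z),y\rangle$. Take $G_{z,\rho}$ to be the right side divided by $\rho$.

In cases (ii) and (iii), $G_{z,\rho}$ is a fixed linear combination of differences of values of $f$, at points within $2\sqrt d\,\rho$ of $z$. Replacing $f$ by $\bar f$ in this combination gives $O(\rho)$. By (A1), the replacement changes the integral over $[T_0,T]$ by $O(D(T)(1+\|z\|+\rho))$. ■

### B. Proof of Lemma 2.4

Discard the zero vector from $\mathcal N$. Let $\mathcal S$ be the finite family consisting of $\mathbb R^d$ and all nonzero intersections of the hyperplanes $\nu^\perp$, $\nu\in\mathcal N$. Write $\Pi_S$ for orthogonal projection onto $S$. Choose $\sigma\in(0,1]$ such that $\|\Pi_S\nu\|\ge\sigma\|\nu\|$ whenever $S\in\mathcal S$ and $\nu\in\mathcal N\setminus S^\perp$.

Fix $0<\beta<\frac12\min\{\sigma^2,\varepsilon\}$, and define
$$\kappa_k=(1-\beta^{k+1})^{-1/2},\qquad P_S=\{p\in S:\|p\|=\kappa_{\dim S}\},\qquad P=\bigcup_{S\in\mathcal S}P_S .$$
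Then $N(x)=\max_S\kappa_{\dim S}\|\Pi_Sx\|$. The stated bounds on $P$ and $N$ follow from $1\le\kappa_k\le1+\varepsilon$.

Consider first a pair with $p\in P_S$ and $\langle p,x\rangle=N(x)=1$. Put $k=\dim S$ and $y=\Pi_Sx$. Then
$$\|y\|^2=1-\beta^{k+1},\qquad p=\kappa_k^2\,y,\qquad\|x-y\|^2\le\beta^{k+1},$$
where the last bound uses $\|x\|\le1$. In particular, $\|x-p\|\le\beta+\kappa_k\beta^{k+1}\le2\beta<\varepsilon$.

Let $\nu\in\mathcal N\setminus S^\perp$. The space $S'=S\cap\nu^\perp$ has dimension $k-1$, and it is either zero or a member of $\mathcal S$. In both cases $\|\Pi_{S'}x\|^2\le1-\beta^k$. Consequently,
$$\begin{aligned}\langle\nu,y\rangle^2&=\|\Pi_S\nu\|^2\big(\|y\|^2-\|\Pi_{S'}x\|^2\big)\\&\ge\sigma^2\|\nu\|^2(\beta^k-\beta^{k+1})\;>\;\|\nu\|^2\beta^{k+1}\;\ge\;\langle\nu,x-y\rangle^2 .\end{aligned}$$
It follows that

$$\langle\nu,x\rangle\,\langle\nu,p\rangle>0\qquad\text{for all }\nu\in\mathcal N\setminus S^\perp.\tag{15}$$

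Now suppose that no $\eta$ has the required properties. Then there are $\eta_j\downarrow0$ and pairs $(p_j,x_j)$, with $x_j$ in the cap defined by $p_j$ and $\eta_j$, that violate (i) or (ii). After passing to a subsequence, all the $p_j$ lie in one set $P_S$, and the pairs converge to some $(p,x)$ with $\langle p,x\rangle=N(x)=1$.

Since $\|x-p\|<\varepsilon$, property (i) holds for large $j$. So, along a further subsequence, a fixed $\nu$ satisfies $\langle\nu,p_j\rangle>0$ and $\langle\nu,x_j\rangle<\eta_j$. This implies $\nu\notin S^\perp$, $\langle\nu,p\rangle\ge0$ and $\langle\nu,x\rangle\le0$, contradicting (15). ■

### C. Proof of Proposition 3.2

Assumptions (A1) and (A5) are immediate in both models. Write $t_n=2\pi n$ and $a_n=a(t_n)$. On the $n$th period, $a(t)=a_n+O(a_n^2)$.

(i) Solutions are bounded because $H$ is bounded, and so they move by $O(a_n)$ in one period. Uniform continuity of $H$ gives
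$$\vartheta(t_{n+1})-\vartheta(t_n)=2\pi a_n\big(-\vartheta(t_n)+o(1)\big),$$
which implies convergence to zero.

Suppose that $\vartheta(t)=O(a(t))$. On the $n$th period we then have
$$H(\vartheta(t))=\vartheta(t)\log(1/a_n)+O(a_n),\qquad\vartheta(t)=\vartheta(t_n)+a_n\sin t+O\big(a_n^2\log(1/a_n)\big).$$
Integrating the differential equation over the period gives
$$\vartheta(t_{n+1})-\vartheta(t_n)=\pi a_n^2\log(1/a_n)+O(a_n^2).$$
Summing from $n$ to $2n$ produces an increment of order $(\log n)/n$. This contradicts $\vartheta(t)=O(1/t)$.

(ii) Here $W(\theta)\le-\|\theta\|^2$. The proof of Theorem 2.2 under (S2) uses only convexity of the potentials and linear growth of their subgradients, so solutions converge to zero.

Write $\vartheta=(x,y)$, and let $(v_x,v_y)\in\partial\varphi_1(\vartheta)$ be the subgradient in (2). Then
$$\tfrac d{dt}x=a(t)(-x+1-v_x),\qquad\tfrac d{dt}y=a(t)(-y+3\cos t-v_y).$$
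For large $n$ we have $\frac d{dt}y\ge a(t)$ on $|t-t_n|\le\pi/4$. The integral of $y^2$ over this interval is therefore at least a constant multiple of $a_n^2$.

Suppose that $\|\vartheta(t)\|\le\epsilon t^{-2/3}$ for all large $t$. When $\vartheta\neq0$,
$$1-v_x=1-\frac x{\|\vartheta\|}\ge\frac{y^2}{2\|\vartheta\|^2}\ge\frac{y^2\,t^{4/3}}{2\epsilon^2}.$$
The inequality between the first and last expressions also holds when $\vartheta=0$. Integrating over $[T,2T]$, for large $T$, we obtain
$$2\epsilon T^{-2/3}\ge x(2T)-x(T)\ge\big(c_1\epsilon^{-2}-c_2\epsilon\big)T^{-2/3},$$
where $c_1,c_2>0$ depend only on $g$. This is impossible when $\epsilon$ is small. ■
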